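# Optimal Rates and Strong Convergence for Split Fixed-Point Problems with an Inexact Adjoint

Claude

*Autonomous unpublished manuscript*

Starting from Wu and Cheng (2014), we study the consistent problem $Ax\in\mathrm{Fix}(T)$ in Hilbert spaces, with $T$ quasinonexpansive, when $A$ is exact but each value of $A^*$ has a relative error of at most $\sin\theta$, $0<\theta<\pi/2$. The errors may be nonlinear and adversarial; $\theta$ and a bound on $\|A\|$ are known. We prove that the best dimension-free residual that a deterministic method can guarantee with $N$ evaluations has exact order $N^{-(1-\theta/\pi)/2}$. When $T$ is a metric projection, the exact order is $N^{-(1-\theta/\pi)}$. If $I-T$ is closed at zero, strongly convergent methods attain these rates.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. For closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point

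$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

If $C=\mathrm{Fix}(U)$ and $Q=\mathrm{Fix}(T)$ for quasinonexpansive mappings $U$ and $T$, then (1) is the split common fixed-point problem.

Successive methods for (1) have needed less and less information. Byrne [2] removed the matrix inverses of [1]. Censor and Segal [3] and Moudafi [4] replaced the projections by fixed-point mappings. Wu and Cheng [5] passed from weak to strong convergence by combining Moudafi's step with the shrinking projections of Takahashi et al. [6]:

$$\begin{aligned}
w_n&=h_n-\gamma A^*(I-T)Ah_n, & y_n&=\alpha_nw_n+(1-\alpha_n)Uw_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|h_n-z\|\}, & h_{n+1}&=P_{C_{n+1}}u.
\end{aligned} \tag{2}$$

All these methods use the exact adjoint. In tomography, one of their main applications, the backprojector often differs from $A^*$. The methods of [7–10] treat a linear mismatch under spectral or monotonicity assumptions, and in general their limits solve a perturbed problem. Some information about $A^*$ is necessary: without it, even well-conditioned linear systems require a number of products that grows with the dimension [11].

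We consider the problem

$$\text{find } x\in\Gamma:=\{x\in H_1:Ax\in\mathrm{Fix}(T)\}, \tag{3}$$

where $\Gamma\ne\emptyset$ and $A^*$ is replaced by a mapping $B:H_2\to H_1$ satisfying

$$\|By-A^*y\|\le\sin\theta\,\|A^*y\|\quad\forall y\in H_2,\qquad 0<\theta<\frac\pi2. \tag{4}$$

We call $B$ a *$\theta$-adjoint*. It need not be linear or continuous. Problem (1) is the case of (3) given by $x\mapsto(x,Ax)$ and $U\times T$. In that case (4) must hold for the adjoint $(g,y)\mapsto g+A^*y$ of the stacked operator. Proposition 8 shows that imposing it on $A^*$ alone is not enough.

Substituting $B$ for $A^*$ in (2) fails for every $\theta>0$. In the plane $\mathbb C$, take $A=U=I$, $Ty=e^{-i\theta}y$, and $By=\cos\theta\,e^{i\theta}y$. Then (4) holds, but $B(I-T)$ has argument $(\pi+\theta)/2$, so $|1-\gamma B(I-T)|>1$ for all $\gamma>0$. From any nonzero starting point, Moudafi's iteration diverges and the first cut in (2) removes the only solution.

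Relative errors have been studied for gradient methods since Polyak [12]; see also [13, 14]. That theory applies to (3) when $T=P_Q$, through the function $\frac12\mathrm{dist}(Ax,Q)^2$. At a fixed error level, the best general bound we know for the function value has order $N^{-1}$ [15, Table 18], which gives a residual of order $N^{-1/2}$. Vasin and Gasnikov [16] used potential theory to show that a fixed relative error rules out the order $N^{-2}$ for a class of gradient methods on quadratics. For general quasinonexpansive $T$, we know of no convergence theorem under (4).

In this paper we determine the exact cost of the error (4). Suppose that $\theta$ and a bound $L\ge\|A\|$ are known, and let $R$ be the distance from the starting point to $\Gamma$. Up to factors depending only on $\theta$, the best dimension-free bounds on $\|Ax-TAx\|$ for deterministic methods with $N$ evaluations of $A$, $B$, and $T$ are as follows.

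| Class of $T$ | Optimal residual |
|---|---|
| Quasinonexpansive mappings | $LR\,N^{-(1-\theta/\pi)/2}$ |
| Metric projections | $LR\,N^{-(1-\theta/\pi)}$ |

There are no logarithmic gaps. The upper bounds (Theorems 3 and 4) hold for every $\theta$-adjoint, while the lower bounds (Theorem 7) use linear ones. Thus adversarial errors cost no more, in order, than a fixed linear mismatch. If $I-T$ is closed at zero, the rates are attained together with strong convergence (Theorem 5). Unlike [5], we do not identify the limit as the nearest solution.

Our main tool is to apply $B$ between two fractional summations, each of order $1/2-\theta/\pi$. Together they shift phases by at most $\pi/2-\theta$, which leaves room for an error of angle $\theta$.

Several ingredients come from elsewhere. Discrete fractional summation is classical [17], noise is inserted between two square roots of a summation operator in [18], and frequency-domain analysis of algorithms is developed in [19]. We use Nesterov's acceleration in the form given in [20], and we separate the evaluation counts as in gradient sliding [21]. The recursion in Theorem 5 is related to the recursive cutting planes of [22]. The lower bounds use the resisting-oracle technique [23]. For linear equations and linear $B$, the exponent $1-\theta/\pi$ is the one suggested by polynomial approximation at the vertex of a sector (compare [16]). Our main contributions are its attainment for nonlinear problems and errors, and both bounds for quasinonexpansive mappings.

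## 2. Preliminaries

A mapping $T:H_2\to H_2$ is *quasinonexpansive* if it has a fixed point and $\|Ty-q\|\le\|y-q\|$ for all $y\in H_2$ and $q\in\mathrm{Fix}(T)$. Its fixed-point set is closed and convex, and hence so is $\Gamma$. We say that $I-T$ is *closed at zero* if $y_n\to y$ and $y_n-Ty_n\to0$ imply $y=Ty$. Demiclosedness, which is assumed in [4, 5], requires this also when $y_n$ converges only weakly.

In Sections 2 and 3, $T$ is quasinonexpansive, $\Gamma\neq\emptyset$, $\|A\|\le L$ with $L>0$, and $B$ is a $\theta$-adjoint. The error of $B$ may change from one evaluation to the next. We write

$$a=\frac\theta\pi,\qquad \beta=1-2a,\qquad \sigma=\sin\theta=\cos\frac{\beta\pi}2,\qquad \kappa=\frac{1-\sigma}{36\pi},$$

and

$$r(x)=Ax-TAx,\qquad d(x)=\mathrm{dist}(x,\Gamma).$$

The notation $X\lesssim Y$ means $X\le cY$ with $c$ depending only on $\theta$. We count only evaluations of the given mappings, not vector operations or storage.

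It is enough to know the direction of $A^*y$ within the angle $\theta$. If $b\ne0$ is such a direction, then $\langle y,Ab\rangle b/\|b\|^2$ is the projection of $A^*y$ onto $\mathbb Rb$, and it satisfies (4).

Fix $v\in H_1$, $\eta>0$, and $N\in\mathbb N$. Using principal branches, put

$$\delta=N^{-\beta},\qquad F(\zeta)=\delta+(1-\zeta)^\beta,\qquad G(\zeta)=F(\zeta)^{-1/2}=\sum_{j\ge0}c_j\zeta^j.$$

The *filter* $\mathcal F(v,\eta,N)$ starts at $z_0=v$ and accepts $N$ inputs from $H_2$, one at a time. On receiving $e_k$, it evaluates $B$ once and computes

$$b_k=B\Big(\sum_{j=1}^kc_{k-j}e_j\Big),\qquad z_k=v-\kappa\eta\sum_{j=1}^kc_{k-j}b_j. \tag{5}$$

The following estimate holds for every input sequence, so the inputs may be chosen adaptively.

**Lemma 1.** *For every $p\in H_1$, the filter (5) satisfies*

$$\sum_{k=1}^N\Big(\eta\langle e_k,A(z_k-p)\rangle+\|z_k-z_{k-1}\|^2+\delta\|z_k-v\|^2\Big)\le\kappa^{-2}N^{2a}\|p-v\|^2. \tag{6}$$

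*Proof.* By translation we may take $v=0$. We work in $\ell^2(\mathbb Z;H_1)$, with the shift $(Sx)_k=x_{k-1}$ and the Fourier transform $\hat x(\omega)=\sum_kx_ke^{ik\omega}$. Integrals are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$.

Since $\operatorname{Re}F\ge\delta$ on the closed unit disc, $F$ and $G$ are continuous there and analytic inside, with real Taylor coefficients. They define bounded causal convolution operators, denoted by the same letters, which multiply $\hat x$ by $F(e^{i\omega})$ and $G(e^{i\omega})$. Put $\varrho=|1-e^{i\omega}|$ and

$$E(x)=\delta\|x\|^2+\|(I-S)x\|^2=\int(\delta+\varrho^2)\|\hat x\|^2.$$

Let $g_k=\kappa\eta A^*e_k$ for $1\le k\le N$, and $g_k=0$ otherwise. Set

$$s=Gg,\qquad t=G^*g,\qquad w=G^2g.$$

Then $g=Fw$ and $\|s\|^2=\|t\|^2=\int|F|\,\|\hat w\|^2$.

Let $\varepsilon_k=\kappa\eta b_k-s_k$ for $1\le k\le N$, and $\varepsilon_k=0$ otherwise. By (4), $\|\varepsilon\|\le\sigma\|s\|$. By causality, the sequence $z=-G(s+\varepsilon)$ agrees with the states of the filter for $0\le k\le N$. With $\xi=\varepsilon+\sigma t$, we have

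$$2\sigma\langle t,\varepsilon\rangle=\|\xi\|^2-\|\varepsilon\|^2-\sigma^2\|t\|^2\ge\|\xi\|^2-2\sigma^2\|s\|^2.$$

Therefore

$$-\langle g,z\rangle=\langle Fw,w\rangle+\langle t,\varepsilon\rangle\ge\int(\operatorname{Re}F-\sigma|F|)\|\hat w\|^2+\frac{\|\xi\|^2}{2\sigma}. \tag{7}$$

For $\omega\ne0$ we have $|\arg(1-e^{i\omega})|=(\pi-|\omega|)/2$. Since $|F|\le\delta+\varrho^\beta$,

$$\operatorname{Re}F-\sigma|F|\ge(1-\sigma)\delta+\varrho^\beta\Big[\cos\frac{\beta(\pi-|\omega|)}2-\sigma\Big].$$

The bracket is concave in $|\omega|\in[0,\pi]$, with endpoint values $0$ and $1-\sigma$. Hence it is at least $(1-\sigma)|\omega|/\pi\ge(1-\sigma)\varrho/\pi$. Also $\varrho^{1+\beta}\ge\varrho^2/2$, because $\varrho\le2$. Thus (7) gives

$$-\langle g,z\rangle\ge18\kappa\big(E(w)+\|\xi\|^2\big). \tag{8}$$

Next we bound $E(z)$. We have $z=-w+\sigma GG^*g-G\xi$. The Fourier transforms of $GG^*g$ and $w$ have equal pointwise norms, so $E(GG^*g)=E(w)$. Since $\operatorname{Re}(1-e^{i\omega})^\beta\ge0$, we have $|F|\ge\max\{\delta,\varrho^\beta\}$, and so $(\delta+\varrho^2)|G|^2\le5$. It follows that

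$$E(z)\le\big(2\sqrt{E(w)}+\sqrt5\,\|\xi\|\big)^2\le9\big(E(w)+\|\xi\|^2\big). \tag{9}$$

It remains to treat the term containing $p$. Let $\chi_k=\max\{0,\,1-\mathrm{dist}(k,[1,N])/N\}$. Then $\|\chi\|^2\le3N$ and $\|(I-S)\chi\|^2=2/N$. The inequality $|F|\le\delta(1+(N\varrho)^\beta)\le\delta(2+N\varrho)$ yields $\|F^*\chi\|\le5\delta\sqrt N$. Since $\chi=1$ on the support of $g$,

$$\Big|\sum_k\langle g_k,p\rangle\Big|=|\langle w,(F^*\chi)p\rangle|\le5\delta\sqrt N\,\|w\|\|p\|\le9\kappa\delta\|w\|^2+\kappa^{-1}\delta N\|p\|^2. \tag{10}$$

Combining (8)–(10), we obtain

$$\sum_k\langle g_k,z_k-p\rangle+\kappa E(z)\le\kappa^{-1}\delta N\|p\|^2.$$

Dividing by $\kappa$ and using $\delta N=N^{2a}$ proves (6). □

Let $\varphi:H_2\to\mathbb R$ be convex with a $1$-Lipschitz gradient. An *$m$-block for $\varphi$* supplies the next $m$ inputs of a running filter, as follows. Number the states within the block as $z_0,\dots,z_m$, where $z_0$ is the current state. Put $x_0=z_0$ and $\Lambda_k=k(k+1)/2$. For $k=1,\dots,m$, compute

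$$y_k=\frac{\Lambda_{k-1}x_{k-1}+kz_{k-1}}{\Lambda_k},\qquad e_k=k\nabla\varphi(Ay_k),\qquad x_k=\frac{\Lambda_{k-1}x_{k-1}+kz_k}{\Lambda_k}, \tag{11}$$

where $z_k$ is the response of the filter to $e_k$. The next lemma is the standard estimate for such steps.

**Lemma 2** (cf. [20]). *Let $f=\varphi\circ A$ and $l_k(p)=f(y_k)+\langle\nabla f(y_k),p-y_k\rangle$. For every $p\in H_1$,*

$$\Lambda_mf(x_m)-\sum_{k=1}^mk\,l_k(p)\le\Delta(p):=\sum_{k=1}^m\Big(\langle e_k,A(z_k-p)\rangle+L^2\|z_k-z_{k-1}\|^2\Big). \tag{12}$$

*Proof.* The gradient of $f$ is $L^2$-Lipschitz, $x_k-y_k=k(z_k-z_{k-1})/\Lambda_k$, and $k^2\le2\Lambda_k$. Using also $l_k\le f$, we get

$$\begin{aligned}\Lambda_kf(x_k)&\le\Lambda_kl_k(x_k)+L^2\|z_k-z_{k-1}\|^2\\&\le\Lambda_{k-1}f(x_{k-1})+k\,l_k(z_k)+L^2\|z_k-z_{k-1}\|^2.\end{aligned}$$

Substitute $k\,l_k(z_k)=k\,l_k(p)+\langle e_k,A(z_k-p)\rangle$ and sum over $k$. □

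Suppose that all inputs of $\mathcal F(v,L^{-2},N)$ come from consecutive blocks, and let $\Delta_j$ be the quantity in (12) for the $j$th block. Then Lemma 1 reads

$$\sum_j\Delta_j(p)+L^2\delta\sum_{k=1}^N\|z_k-v\|^2\le\kappa^{-2}L^2N^{2a}\|p-v\|^2, \tag{13}$$

where the states are again numbered globally.

## 3. Fractional Summation Methods

We begin with quasinonexpansive mappings. The method alternates an averaged step in $H_2$ with a block that returns to the range of $A$. All blocks share one filter, so the right side of (13) is paid only once.

**Theorem 3.** *Let $T$ be quasinonexpansive, $\Gamma\ne\emptyset$, $\|A\|\le L$, and let $B$ be a $\theta$-adjoint. Given $v\in H_1$ and $n\in\mathbb N$, put $m=\lceil n^{a/(1-a)}\rceil$ and $N=nm$. Start the filter $\mathcal F(v,L^{-2},N)$ and set $u_0=v$. For $j=1,\dots,n$:*

1. *put $w_j=\frac12(Au_{j-1}+TAu_{j-1})$;*
2. *run an $m$-block for $\varphi_j=\frac12\|\cdot-w_j\|^2$;*
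3. *put $u_j=\Lambda_m^{-1}\sum_{k=1}^mk\,y_k$, using the points $y_k$ of this block.*

*Let $x$ minimize $\|r(x)\|^2+L^2\|x-v\|^2/n$ over $\{u_0,\dots,u_{n-1}\}$. Then*

$$\|Ax-TAx\|\lesssim\frac{L\,d(v)}{\sqrt n},\qquad\|x-v\|\lesssim d(v). \tag{14}$$

*The method uses $n$ evaluations of $T$ and at most $8n^{\pi/(\pi-\theta)}$ evaluations in total.*

*Proof.* Let $p=P_\Gamma v$. Since $\varphi_j$ is quadratic, in block $j$ we have

$$l_k(p)=\tfrac12\|Ap-w_j\|^2-\tfrac12\|Ay_k-Ap\|^2.$$

Drop the nonnegative term $\Lambda_mf(x_m)$ from (12) and apply Jensen's inequality. This gives

$$\|Au_j-Ap\|^2\le\|w_j-Ap\|^2+\frac{2\Delta_j(p)}{\Lambda_m}.$$

The parallelogram law and quasinonexpansiveness give

$$\|w_j-Ap\|^2\le\|Au_{j-1}-Ap\|^2-\tfrac14\|r(u_{j-1})\|^2.$$

Adding these inequalities over $j$ and using (13), we find

$$\frac14\sum_{j=0}^{n-1}\|r(u_j)\|^2+\frac{2L^2\delta}{\Lambda_m}\sum_{k=1}^N\|z_k-v\|^2\le\Big(1+\frac{2N^{2a}}{\kappa^2\Lambda_m}\Big)L^2d(v)^2.$$

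From $n^{a/(1-a)}\le m\le2n^{a/(1-a)}$ we get $N^a\le m\le2N^a$. Also $m^2/2\le\Lambda_m\le m^2$ and $\delta=N^{2a}/N$. Hence

$$\sum_{j=0}^{n-1}\|r(u_j)\|^2+\frac{L^2}N\sum_{k=1}^N\|z_k-v\|^2\lesssim L^2d(v)^2. \tag{15}$$

Within a block, $\Lambda_ky_k=\sum_{i<k}iz_i+kz_{k-1}$. Thus each $z_i$ has a coefficient of at most $k(2k-1)/\Lambda_k\le4$ in $ky_k$. It follows that $u_j$ is a convex combination of the states $z_0,\dots,z_{m-1}$ of its block, with weights at most $8/m$. These groups of states are disjoint for different blocks, so

$$\frac1n\sum_{j=0}^{n-1}\|u_j-v\|^2\le\frac8N\sum_{k=1}^N\|z_k-v\|^2.$$

Together with (15), this shows that

$$\sum_{j=0}^{n-1}\Big(\|r(u_j)\|^2+\frac{L^2}n\|u_j-v\|^2\Big)\lesssim L^2d(v)^2.$$

The smallest term is at most the average, which proves (14). Finally, $T$, $B$, and $A$ are evaluated $n$, $N$, and $N+n$ times, respectively, and $n\le N\le2n^{1/(1-a)}$. □

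For a metric projection, a single block doubles the exponent. The argument applies to every smooth convex function of $Ax$.

**Theorem 4.** *Let $\|A\|\le L$ and let $B$ be a $\theta$-adjoint. Let $\varphi$ be convex with a $1$-Lipschitz gradient, and suppose that $p$ minimizes $\varphi\circ A$. One $N$-block for $\varphi$ with the filter $\mathcal F(v,L^{-2},N)$ gives*

$$\varphi(Ax_N)-\varphi(Ap)\le\frac{2L^2\|p-v\|^2}{\kappa^2N^{2-2\theta/\pi}},\qquad\|x_N-v\|\le\frac{\sqrt2}\kappa\|p-v\|.$$

*In particular, if $T=P_Q$ and $\Gamma\neq\emptyset$, then $3N$ evaluations give*

$$\mathrm{dist}(Ax_N,Q)\lesssim L\,d(v)\,N^{-(1-\theta/\pi)},\qquad\|x_N-v\|\lesssim d(v). \tag{16}$$

*Proof.* Since $l_k(p)\le f(p)$, inequalities (12) and (13) imply

$$\Lambda_N\big(f(x_N)-f(p)\big)+L^2\delta\sum_{k=1}^N\|z_k-v\|^2\le\kappa^{-2}L^2\delta N\|p-v\|^2.$$

Both terms on the left are nonnegative. The first gives the bound on the function value. The second gives the bound on $\|x_N-v\|$, because $x_N=\Lambda_N^{-1}\sum_kkz_k$ is a convex combination with weights at most $2/N$. For (16), take $p=P_\Gamma v$ and $\varphi=\frac12\mathrm{dist}(\cdot,Q)^2$, whose gradient is the nonexpansive mapping $I-P_Q$. □

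We now turn to strong convergence. As in (2), we use half-spaces containing $\Gamma$. Without $A^*$ we cannot project onto them, so we combine them with the filter on successively smaller scales.

**Theorem 5.** *In addition to the assumptions of Theorem 3, let $I-T$ be closed at zero. There is a deterministic method, given only $\theta$, $L$, a starting point $u$, and evaluations of $A$, $B$, and $T$, whose output $h_N$ after $N$ evaluations has the following properties:*

1. *$h_N$ converges strongly to a point of $\Gamma$, and $\|h_N-u\|\lesssim d(u)$;*
2. *$\|Ah_N-TAh_N\|\lesssim L\,d(u)\,N^{-(1-\theta/\pi)/2}$.*

*For metric projections $T$, there is such a method with the exponent $1-\theta/\pi$ in the second property.*

*Proof.* We may assume that $r(u)\ne0$. By a *cut* we mean an affine function $\psi(z)=\langle e,Az\rangle-c$, stored as the pair $(e,c)$, such that $\|A^*e\|\le1$ and $\psi\le0$ on $\Gamma$. Every cut satisfies $\psi\le d$.

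For $p\in\Gamma$, the inequality $\|TAv-Ap\|\le\|Av-Ap\|$ is equivalent to $\langle r(v),Ap-Av\rangle+\frac12\|r(v)\|^2\le0$. Hence, if $r(v)\ne0$, then

$$\psi_v(z)=\frac{\langle r(v),Az-Av\rangle+\frac12\|r(v)\|^2}{L\|r(v)\|}$$

is a cut with $\psi_v(v)=\|r(v)\|/(2L)$.

Put $\lambda=(1+\sigma)/(1-\sigma)$, and let $M$ be the least positive integer with $M^\beta>4\lambda^2/\kappa^2$. Define a recursive procedure $\mathrm{Cut}(v,\rho)$, with *center* $v$ and scale $\rho>0$, as follows.

- Evaluate $r(v)$. If $\|r(v)\|\ge2L\rho$, return $\psi_v$.
- Otherwise start a new filter $\mathcal F(v,\rho,M)$. For $k=1,\dots,M$, call $\mathrm{Cut}(z_{k-1},\rho/2)$. When that call returns a function $\psi_k$ with vector $e_k$, give $e_k$ to the filter.
- Put $\psi=\sum_k\psi_k$ and $e=\sum_ke_k$, and return $(1-\sigma)\psi/\|Be\|$.

We first show that a call whose subcalls all finish returns a cut with value at least $\rho$ at $v$. We use induction on the depth of its finite recursion tree. The claim is clear for an immediate return. Otherwise, each $\psi_k$ is a cut with $\psi_k(z_{k-1})\ge\rho/2$, so for every $p\in H_1$,

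$$\langle e_k,A(z_k-p)\rangle=\psi_k(z_k)-\psi_k(p)\ge\frac\rho2-\|z_k-z_{k-1}\|-\psi_k(p).$$

Divide (6) by $\eta=\rho$ and use $t^2/\rho-t\ge-\rho/4$. We obtain

$$\psi(p)\ge\frac{M\rho}4-\frac{M^{2a}\|p-v\|^2}{\kappa^2\rho}. \tag{17}$$

By the choice of $M$, the function $\psi$ is positive on the closed ball of radius $\lambda\rho$ about $v$. It is nonpositive on $\Gamma$. Therefore $A^*e\ne0$ and $\psi(v)\ge\lambda\rho\|A^*e\|$. The claim now follows from

$$(1-\sigma)\|A^*e\|\le\|Be\|\le(1+\sigma)\|A^*e\|.$$

In any call, whether it returns or not, the inputs satisfy $\|A^*e_k\|\le1$. By (4) and (5), the states satisfy $\|z_k-v\|\le\mu\rho$, where $\mu=2\kappa(\sum_{j<M}|c_j|)^2$ depends only on $\theta$. Consequently, all descendants of $\mathrm{Cut}(v,\rho)$ have centers within $2\mu\rho$ of $v$.

Now call $\mathrm{Cut}(u,\rho)$ successively for $\rho=2^i\|r(u)\|/(2L)$, $i=0,1,\dots$. The first call returns, and any call that returns proves $\rho\le d(u)$. Hence there is a first call that never returns, and its scale satisfies $\bar\rho\le2d(u)$.

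A call that never returns has a subcall that never returns. We thus obtain an infinite chain of calls $\mathrm{Cut}(p_j,2^{-j}\bar\rho)$, with

$$\|r(p_j)\|<2^{1-j}L\bar\rho. \tag{18}$$

Let $v_1,v_2,\dots$ be the centers of all calls, in the order in which they are opened. Every call opened after the $j$th call of the chain is a descendant of it, so its center is within $2^{1-j}\mu\bar\rho$ of $p_j$. Therefore $\{v_i\}$ is a Cauchy sequence. Its limit $x^*$ is also the limit of $\{p_j\}$, so $x^*\in\Gamma$ by (18) and closedness at zero. Moreover, $\|v_i-u\|\le4\mu\,d(u)$.

Each call accounts for at most four evaluations: two for its residual, one when it returns, and one when its result enters a filter. Thus $v_1,\dots,v_i$ cost at most $4i$ evaluations.

Finally, we combine this process with Theorem 3. At stage $i$, compute $v_i$ and apply Theorem 3 with $v=v_i$ and $n=\lceil2^{(1-a)i}\rceil$. The first $i$ stages cost $\lesssim2^i$ evaluations. Let $h_N$ be the result of the last stage completed within $N$ evaluations. If this is stage $i$, then $N\lesssim2^i$, and (14) gives

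$$\|h_N-v_i\|\lesssim d(v_i),\qquad\|r(h_N)\|\lesssim L\,d(v_i)\,N^{-(1-a)/2}. \tag{19}$$

Before the first stage ends, put $h_N=u$; then $N\lesssim1$ and $\|r(u)\|\le2Ld(u)$. Since $d(v_i)\lesssim d(u)$ and $v_i\to x^*\in\Gamma$, both properties follow. For projections, use (16) with a block of length $2^i$ at stage $i$. □

*Remark 6.* Since $d(v_i)\to0$ in (19), the rates of Theorem 5 improve from $O(\cdot)$ to $o(\cdot)$ on each fixed problem. If an error bound $d(x)\le\nu\|r(x)\|$ holds for all $x$ with a known $\nu$, then restarting Theorem 3 halves $d$ after every $O((1+\nu L)^{2\pi/(\pi-\theta)})$ evaluations. For projections, Theorem 4 does so after every $O((1+\nu L)^{\pi/(\pi-\theta)})$ evaluations.

## 4. Lower Bounds

In this section a *method* is any deterministic rule that chooses its evaluation points and outputs from the earlier answers. We do not assume that it is continuous or that its points lie in the span of those answers.

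**Theorem 7.** *Let $H_1=H_2=\ell^2$, $0<\theta<\pi/2$, $L,R>0$, and $n\in\mathbb N$. Fix a method that makes at most $n$ evaluations of $A$, $B$, and $T$ and then outputs $x$. For each of the following statements, there is a problem with $\|A\|\le L$, $d(0)=R$, and a linear $\theta$-adjoint $B$ for which it holds:*

1. *$T$ is quasinonexpansive, $I-T$ is demiclosed at zero, and $\|Ax-TAx\|\gtrsim LR\,n^{-(1-\theta/\pi)/2}$;*
2. *$T=P_Q$ for a singleton $Q$, and $\|Ax-TAx\|\gtrsim LR\,n^{-(1-\theta/\pi)}$.*

*If only evaluations of $T$ are counted, the first statement holds with the bound $LR\,n^{-1/2}$. Hence both evaluation counts in Theorem 3 have optimal order.*

*Proof.* Put $N=n+2$. Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$, and let $\mathbf 1$ be their sum. Put $W_j=\mathrm{span}\{\mathbf e_i:i\le j\}$, with $W_0=\{0\}$ and $W_{N+1}=\mathbb R^N$. Let $\ell(y)$ be the least $j$ with $y\in W_j$. Let $S$ now be the shift $S\mathbf e_i=\mathbf e_{i+1}$, $S\mathbf e_N=0$.

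Take $q=1-N^{-a}$ for the first statement and $q=1$ for the second. Define

$$\begin{gathered}
K=(I-S^{\top})^{-a},\qquad D=I-qS,\qquad A_0=DK,\qquad B_0=\cos\theta\,KD^{\top},\\
y^*=D\mathbf 1=(1,1-q,\dots,1-q),\qquad T_0y=P_{W_{\ell(y)+1}}y^*.
\end{gathered} \tag{20}$$

Here $K$ is the upper triangular matrix given by the binomial series. Each of $A_0$, $B_0$, and $T_0$ maps $W_j$ into $W_{j+1}$.

*The mapping $T_0$.* If $q=1$, then $T_0$ is the projection onto $\{\mathbf e_1\}$. Let $q<1$. If $\ell(y)<N$, then coordinate $\ell(y)+1$ shows that $\|y-T_0y\|\ge1-q$. If $\ell(y)=N$, then $T_0y=y^*$. Thus $\mathrm{Fix}(T_0)=\{y^*\}$. Since $y\in W_{\ell(y)+1}$, we have $\|T_0y-y^*\|\le\|y-y^*\|$.

*The error of $B_0$.* The function $k(\zeta)=(1-\zeta)^{-a}$ belongs to the Hardy space $H^2$, since $a<1/2$. On the unit circle, $|\arg k^2|\le a\pi=\theta$. The matrices $K^\top$ and $(K^\top)^2$ are the finite Toeplitz sections of $k$ and $k^2$. For $v\in\mathbb R^N$, extended by zero, Parseval's identity gives

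$$\langle Kv,K^\top v\rangle=\int\operatorname{Re}(k^2)\,|\hat v|^2\ge\cos\theta\int|k|^2|\hat v|^2\ge\frac{\cos\theta}2\big(\|Kv\|^2+\|K^\top v\|^2\big).$$

Expanding the square, we conclude that $\|\cos\theta\,Kv-K^\top v\|\le\sin\theta\,\|K^\top v\|$. With $v=D^\top y$, this is (4) for $A_0$ and $B_0$.

*The norms.* For fixed $0<b<1$, the $j$th Taylor coefficient of $(1-\zeta)^{-b}$ is $O((j+1)^{b-1})$. Hence $\|K\|\lesssim N^a$ and $\|K^\top\mathbf e_1\|\lesssim1$. The Taylor coefficients of $(1-\zeta)^{1-a}$ have absolute sum $2$, so $\|(I-S^\top)K\|\le2$. The identity

$$A_0=\mathbf e_1\mathbf e_1^\top K-S(I-S^\top)K+(1-q)SK$$

then bounds $\|A_0\|$. The unique solution of $A_0x=y^*$ is $x^*=K^{-1}\mathbf 1=(I-S^\top)^{a-1}\mathbf e_N$. We obtain

$$\|A_0\|\lesssim1,\qquad\|x^*\|\lesssim N^{1/2-a}. \tag{21}$$

*The residual on $W_n$.* Let $x\in W_n$, $y=A_0x$, and $j=\ell(y)+1$. If $x\ne0$, then $\ell(y)=\ell(Kx)+1\le n+1$, because $q\neq0$. Thus $j\le N$ and $(Kx)_j=0$. Both facts also hold for $x=0$.

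The $j$th row of $D^{-1}$ is $\xi=(q^{j-1},\dots,q,1,0,\dots,0)\in W_j$. Therefore

$$\langle\xi,T_0y-y\rangle=\langle\xi,y^*-y\rangle=1-(Kx)_j=1.$$

If $q=1-N^{-a}$, then $\|\xi\|^2\le(1-q^2)^{-1}\le N^a$. If $q=1$, then $\|\xi\|^2\le N$. By (21), for all $x\in W_n$,

$$\frac{\|A_0x-T_0A_0x\|}{\|A_0\|\,\|x^*\|}\gtrsim\begin{cases}N^{-(1-a)/2},&q=1-N^{-a},\\ N^{-(1-a)},&q=1.\end{cases} \tag{22}$$

*Passage to arbitrary methods.* For a linear isometry $J:\mathbb R^N\to\ell^2$, put

$$A=JA_0J^*,\qquad B=JB_0J^*,\qquad T=JT_0J^*.$$

Then (4) holds, $d(0)=\|x^*\|$, and $T$ is quasinonexpansive with $\mathrm{Fix}(T)=\{Jy^*\}$. For $q=1$, $T$ is the projection onto this point. For $q<1$, the inequality $\|y-Ty\|<1-q$ forces $Ty=Jy^*$, so $I-T$ is demiclosed at zero.

Multiplying $A_0$ and $B_0$ by a common positive constant, and conjugating $T_0$ by a dilation, we can arrange $\|A\|=L$ and $d(0)=R$. This preserves (4), the class of $T$, the inclusions for the spaces $W_j$, and the ratio in (22).

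We choose the vectors $f_i=J\mathbf e_i$ while the method runs. When it names its $i$th evaluation point $g_i$, choose a unit vector $f_i$ orthogonal to $f_1,\dots,f_{i-1}$ and to $g_1,\dots,g_i$. All later $f_j$ are also orthogonal to $g_i$, so $J^*g_i\in W_{i-1}$. The answer lies in $JW_i$ and is determined by $f_1,\dots,f_i$.

When the method outputs $x$, choose the remaining orthonormal vectors $f_j$ orthogonal to $x$ and to all evaluation points. Then $J^*x\in W_n$, and (22) proves both statements.

For the last assertion, take $A=B=LI$. Construct $T$ in the same way from $y^*=LR\,N^{-1/2}\mathbf 1$, choosing a new vector $f_i$ only at evaluations of $T$. Then $d(0)=R$ and $J^*Ax\in W_n$. Coordinate $\ell(J^*Ax)+1$ shows that the residual is at least $LR\,N^{-1/2}$. □

We finish by showing that two restrictions in our setting cannot be removed. The relative error must be uniformly below one, and a constraint $x\in C$ must be included in the operator to which (4) refers.

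**Proposition 8.** *Let $0<\tau<1$. In each of the following classes of consistent problems in infinite-dimensional Hilbert spaces, no deterministic method always converges weakly to a solution:*

1. *equations $Ax=b$, where $B$ is linear, $\|B-A^*\|\le\tau$, and $\|By-A^*y\|<\|A^*y\|$ for all $y\ne0$;*
2. *problems (1), where $P_C$ and $P_Q$ are exact and $B$ is linear with $\|By-A^*y\|\le\tau\|A^*y\|$ for all $y$.*

*This remains true when the bound $\|A\|\le2$ is known.*

*Proof.* Let $H_1=\ell^2\times\ell^2$ and $H_2=\ell^2$. Call a sequence $\{w_j\}\subset\ell^2$ *admissible* if it is orthonormal, except that one term may be zero. Put

$$A(x,x')_j=\tau4^{-j}\big(x_j+2^j\langle w_j,x'\rangle\big),\qquad By=\big((\tau4^{-j}y_j)_j,\,0\big),\qquad b_j=\tau j4^{-j}.$$

Then $\|A\|\le1$. The vector $A^*y-By=(0,\sum_j\tau2^{-j}y_jw_j)$ is orthogonal to $By$, and $B$ is injective, so the conditions of the first class hold. A solution is given by $x'=\sum_jj2^{-j}w_j$, with $x=k\mathbf e_k$ if $w_k=0$, and with $x=0$ if no term vanishes. If $w_k=0$, every solution has $x_k=k$.

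Suppose that some method always converges weakly to a solution. We may assume that each step consists of one evaluation of $A$ and one output, since $B$ and $b$ are fixed. Our default rule at step $i$ is to choose a unit vector $w_i$ orthogonal to the earlier $w_j$ and to the second components of the first $i$ evaluation points. The $i$th answer then depends only on $w_1,\dots,w_{i-1}$.

Start a phase at step $k$ by setting $w_k=0$ provisionally, and follow the default rule afterwards. Continuing forever would give an admissible sequence. Hence at some step $n\ge k$ the output has $x_k>k/2$. At that step, replace $w_k$ by a unit vector orthogonal to the other chosen $w_j$ and to the second components of the first $n$ evaluation points. No earlier answer changes. Start the next phase at step $n+1$.

Beginning with $k=1$, these phases produce an admissible sequence for which the outputs are unbounded. This contradiction settles the first class.

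For the second class, work on $H_2\times H_1$ with

$$A'(y,x)=y+Ax,\qquad B'y=(y,By),\qquad C=\{0\}\times H_1,\qquad Q=\{b\}.$$

Then $\|A'\|\le2$ and $\|B'y-A'^*y\|\le\tau\|y\|\le\tau\|A'^*y\|$. The resulting problem (1) is equivalent to $Ax=b$, and each evaluation of $A'$ needs one evaluation of $A$. A convergent method for the second class would therefore solve all the equations above, which is impossible. □
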